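# A Short Proof of the Equilibrium Theorems for the Adversarial Classification Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dritsoula, Loiseau and Musacchio modeled attack detection as a game between a defender who picks a classifier and an attacker who picks the features of his attack. They showed that thresholds on the attacker's reward suffice for the defender. Their main theorem lists the possible forms of a Nash equilibrium and gives an algorithm that finds all equilibria. We prove both results from the definition of equilibrium, without linear programming, the minimax theorem or Nash's existence theorem. One deviation determines the defender's strategy, a comparison of neighboring thresholds constrains the attacker's, and a sum of probabilities fixes the remaining parameter. The proof also corrects two boundary cases of the original statement.

## I. Introduction

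A detector that faces an adaptive attacker must weigh missed attacks against false alarms, while the attacker weighs reward against exposure. Dritsoula, Loiseau and Musacchio [1] captured both tradeoffs in a finite nonzero-sum game. Their Theorem 1 reduces the defender's choices to thresholds on the reward. Their main result, Theorem 2, describes and computes all Nash equilibria (NE) of the reduced game.

The proofs in [1] use nine lemmas. They classify the optimal extreme points of a linear program and then treat seven cases by duality and degeneracy. In this paper, we replace that analysis with three observations about an equilibrium in which the attacker earns $u$ and detection costs him $c_d$.

1. The defender could switch to a threshold drawn uniformly from $[u,u+c_d]$. This switch is strictly profitable unless she already detects with the same probabilities on normal traffic. Theorem 1 and the form of her strategy follow.
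2. Two neighboring thresholds disagree on a single reward. Comparing them bounds the probability that the attacker gives to that reward.
3. These probabilities sum to one. This determines the possible values of $u$, and shows that an equilibrium exists.

### A. Related Work

*a) Adversarial classification:* The extreme-point method of [1] originates in [2], [3], which treat scalar attacks. The closest later work we know is by Roussillon and Loiseau [4], who allow more general payoffs and several attacker types. The detection function in (3) below, indexed by the attacker's gain, is a special case of theirs, and they also realize it with a uniform random threshold. They pass to a zero-sum game and show that maximizing a concave piecewise-linear function of the gains yields a min-max defense. They compute each player's strategy by a linear program.

To reach the theorems of [1] along that route, one must still solve the maximization, exclude all other defenses and find all the matching attacks. We use their detection function as a *deviation* from an arbitrary equilibrium. This excludes the other defenses immediately, and neither the min-max problem nor the concave maximization has to be solved.

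The subtraction of neighboring thresholds appears, for tight dual constraints, in the appendix of [1]. The inequalities that we obtain from it are the usual optimality conditions for a Bayes test. Their equality case is [1, Lemma 5], and to our recollection conditions of this kind also underlie the attacker's program in [4].

*b) Security games:* Lowering all attractive targets to a common attacker payoff is a standard device in security games [5], and it also appears in audit games [6]. Lemma 4 is the classical interchangeability argument for strategically zero-sum games (see [7], [8]). We need it only to verify the algorithm of [1], and we include its proof. No cited result is used in any proof below.

Section II recalls the game. Section III proves Theorem 1 and Section IV proves Theorem 2. Section V gives examples, including those that force the two corrections, and Section VI concludes.

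**Notational Conventions:** We write $x^+=\max(x,0)$ and identify a pure strategy with the point mass on it. Statement numbers for [1] refer to its arXiv version.

## II. The Classification Game

The game $\mathcal G$ has a finite set $\mathcal V$ of attack vectors, a reward function $R:\mathcal V\to\mathbb R_+$ and a set $\mathcal C$ of classifiers $c:\mathcal V\to\{0,1\}$. The set $\mathcal C$ contains the set $\mathcal C^T$ of threshold classifiers $v\mapsto\mathbb 1_{R(v)\ge t}$, $t\in\mathbb R$.

The observed agent is an attacker with probability $p$. Otherwise it is a normal user, whose vector has law $P_N$. Detection costs the attacker $c_d$, and a false alarm costs the defender $c_{fa}$. Put

$$w(v)=\frac{1-p}{p}\,\frac{c_{fa}}{c_d}\,P_N(v).$$

The attacker chooses a distribution $\alpha$ on $\mathcal V$ and the defender a distribution $\beta$ on $\mathcal C$. Vector $v$ is then flagged with probability $\pi^\beta(v)=\sum_c\beta_c\,c(v)$. The expected payoffs are

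$$U^A(\alpha,\beta)=\sum_v\alpha_v\big(R(v)-c_d\,\pi^\beta(v)\big),\tag{1}$$

$$U^D(\alpha,\beta)=-U^A(\alpha,\beta)-c_d\sum_v w(v)\,\pi^\beta(v).\tag{2}$$

A NE is a pair of mutual best responses. We write $\mathcal G^T$ for the game with $\mathcal C=\mathcal C^T$.

We take $0<p<1$ and $c_d,c_{fa}>0$. This is implicit in [1], whose formulas divide by $p$ and $c_d$ and whose proofs require false alarms to be costly.

## III. Sufficiency of Threshold Strategies

In this section, $P_N$ may vanish at some vectors and different vectors may share a reward.

**Theorem 1** ([1, Theorem 1]). *Let $(\alpha,\beta)$ be a NE of $\mathcal G$. Then $\mathcal G^T$ has a NE $(\alpha,\beta')$ that gives both players the same payoffs and satisfies $\pi^{\beta'}=\pi^\beta$ on the support of $P_N$.*

The idea is that any detection beyond what holds the attacker to his equilibrium payoff only adds false alarms.

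Let $I=[\max R-c_d,\ \max R]$. For $u\in I$, the *window strategy* $\beta^u$ uses a threshold drawn uniformly from $[u,u+c_d]$. No reward exceeds $u+c_d$, so its detection function $\pi^u$ satisfies

$$\pi^u(v)=\frac{(R(v)-u)^+}{c_d},\qquad U^A(v,\beta^u)=\min(R(v),u).\tag{3}$$

**Lemma 1.** *Let $(\alpha,\beta)$ be a NE of $\mathcal G$ and let $u=U^A(\alpha,\beta)$. Then $u\in I$, the pair $(\alpha,\beta^u)$ gives the same payoffs as $(\alpha,\beta)$, and $\pi^\beta=\pi^u$ on the support of $P_N$.*

*Proof.* Since $\alpha$ is a best response, $u=\max_v\big(R(v)-c_d\pi^\beta(v)\big)$. Hence $u\in I$ and $\pi^\beta(v)\ge(R(v)-u)/c_d$, with equality when $\alpha_v>0$. As $\pi^\beta\ge0$, it follows that $\pi^\beta\ge\pi^u$, with equality on the support of $\alpha$. Thus $U^A(\alpha,\beta^u)=u$. Since $\beta$ is a best response, (2) gives

$$0\ \ge\ U^D(\alpha,\beta^u)-U^D(\alpha,\beta)=c_d\sum_v w(v)\big(\pi^\beta(v)-\pi^u(v)\big).$$

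Every term of the sum is nonnegative, so every term is zero. ∎

*Proof of Theorem 1.* Take $\beta'=\beta^u$ from Lemma 1. It uses only thresholds and earns as much against $\alpha$ as the best response $\beta$. Against $\beta^u$, the strategy $\alpha$ earns $u$, and by (3) no vector earns more. ∎

## IV. Nash Equilibrium Analysis

Against thresholds, only the reward of a vector matters. Let $r_1<\dots<r_n$ be the values of $R$. The reduced game $\mathcal G^{R,T}$ is the instance of $\mathcal G^T$ whose vectors are these rewards, with weights $w_i=\sum_{R(v)=r_i}w(v)$. As in [1, Section IV], we now assume that every $w_i$ is positive.

The classifiers are $c_1,\dots,c_{n+1}$, where $c_j$ flags $r_i$ exactly when $i\ge j$. The detection probabilities $\pi_i^\beta=\beta_1+\dots+\beta_i$ therefore determine $\beta$, and (2) becomes

$$U^D(\alpha,\beta)=-\sum_i\alpha_ir_i+c_d\sum_i(\alpha_i-w_i)\,\pi^\beta_i.\tag{4}$$

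Put $\delta_i=(r_i-r_{i-1})/c_d$, with $r_0=-\infty$ and $\delta_1=+\infty$. Let $\theta(\beta)=\min_\alpha U^D(\alpha,\beta)$, which is the score used in [1] up to an additive constant. In compact form, Algorithms 1–3 of [1] are as follows.

> **Algorithm 1.**
>
> 1. For each $s\in\{1,\dots,n\}$ with $\rho_s:=1-(r_n-r_s)/c_d\ge0$, form two *candidates* with $\beta_i=0$ for $i<s$ and $\beta_i=\delta_i$ for $s<i\le n$. Type I has $(\beta_s,\beta_{n+1})=(\rho_s,0)$, and type II has $(\beta_s,\beta_{n+1})=(0,\rho_s)$. The *index* of a candidate is the least $s$ that produces it.
> 2. Keep the candidates with the largest $\theta$. Let $B$ be their convex hull and $k$ their largest index.
> 3. Set $\alpha_i=0$ for $i<k$ and $\alpha_i=w_i$ for $k<i<n$. If $k<n$, apply the first rule that fits:
>    - if some $\beta\in B$ has $\beta_k>0$, set $\alpha_k=w_k$;
>    - if some $\beta\in B$ has $\beta_{n+1}>0$, set $\alpha_n=w_n$;
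>    - otherwise, let $\alpha_k$ range over $[0,\min(w_k,\,1-\sum_{i=k+1}^n w_i)]$.
>
>    Fix the remaining coordinate by $\sum_i\alpha_i=1$, and let $A$ be the resulting set of vectors.
> 4. Return $A\times B$.

**Theorem 2** ([1, Theorem 2]). *Algorithm 1 returns exactly the NE of $\mathcal G^{R,T}$. Moreover, for every NE $(\alpha,\beta)$ there is $k\in\{1,\dots,n\}$ such that*

$$\alpha_i=\beta_i=0\ \ (i<k),\qquad \beta_i=\delta_i\ \ (k<i\le n),\qquad \alpha_i=w_i\ \ (k<i<n),$$

*and one of the following holds:*

- *(i) $0<\beta_k<\delta_k$, $\ \beta_{n+1}=0$, $\ \alpha_k=w_k$, $\ \alpha_n>0$;*
- *(ii) $\beta_k=0$, $\ \beta_{n+1}>0$, $\ 0<\alpha_k<w_k$, $\ \alpha_n=w_n$;*
- *(iii) $\beta_k=\beta_{n+1}=0$, $\ 0\le\alpha_k\le\min(w_k,\,1-\sum_{i=k+1}^n w_i)$;*
- *(iv) $0\le\beta_k\le\delta_k$, $\ \beta_{n+1}\ge0$, $\ \alpha_k=w_k$, $\ \alpha_n=w_n$.*

*When $k=n$, the equality imposed on $\alpha$ in (i) and in (ii) is replaced by $\alpha_n=1$.*

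This differs from the statement in [1] in two places, and Section V shows that both changes are necessary. First, the last sentence is absent from [1], and without it the theorem fails for certain pure equilibria. Second, the sum in (iii) and in Step 3 stops at $n-1$ in [1]. Our bound is stronger, and with the weaker one the algorithm can also return pairs that are not equilibria.

Step 1 also makes the intended reading of the original pseudocode explicit. The remainder $\rho_s$ is used for both types, vectors with a negative entry are discarded, and a repeated candidate is counted once.

We first find all equilibria directly and then read off the theorem.

### A. Form of the Equilibrium Set

For $u\in I$, let $k=k(u)$ be the index with $r_{k-1}<u\le r_k$. Taking differences in (3) gives

$$\beta^u=\Big(0,\dots,0,\ \frac{r_k-u}{c_d},\ \delta_{k+1},\dots,\delta_n,\ \frac{u+c_d-r_n}{c_d}\Big).\tag{5}$$

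In particular $\beta^u_k<\delta_k$, and the last coordinate determines $u$.

**Lemma 2.** *The NE of $\mathcal G^{R,T}$ are the pairs $(\alpha,\beta^u)$ in which $u\in I$ and the probability vector $\alpha$ satisfies, for all $i$:*

- *(a) $\alpha_i=0$ if $r_i<u$;*
- *(b) $\alpha_i\ge w_i$ if $r_i>u$;*
- *(c) $\alpha_i\le w_i$ if $r_i<u+c_d$.*

*Proof.* Let $(\alpha,\beta)$ be a NE. Lemma 1 gives $\beta=\beta^u$ with $u=U^A(\alpha,\beta)$, and (3) gives (a). By (4),

$$U^D(\alpha,c_i)-U^D(\alpha,c_{i+1})=c_d(\alpha_i-w_i).$$

If $r_i>u$, then $\beta^u_i>0$, so $c_i$ is a best response and (b) follows. If $u\le r_i<u+c_d$, then $\beta^u_{i+1}>0$, so $c_{i+1}$ is a best response and (c) follows. For $r_i<u$, (c) follows from (a).

Conversely, (a) and (3) make $\alpha$ a best response to $\beta^u$. By (b) and (c), we have $\pi^u_i=0$ whenever $\alpha_i<w_i$, and $\pi^u_i=1$ whenever $\alpha_i>w_i$. Hence $\beta^u$ maximizes (4) term by term. ∎

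It remains to find the values of $u$ that occur. Define

$$W(u)=\sum_{r_i>u}w_i,\qquad \underline u=\min\{u\in I:\ W(u)\le1\}.$$

The function $W$ is a nonincreasing right-continuous step function with $W(r_n)=0$. So $\underline u$ exists, and it is either $r_n-c_d$ or a reward. If $W(\underline u)=1$, let $\overline u$ be the least reward greater than $\underline u$. Otherwise let $\overline u=\underline u$.

**Lemma 3.** *For $u\in I$, some probability vector satisfies (a)–(c) if and only if $u\in[\underline u,\overline u]$. In particular, a NE exists.*

*Proof.* Together with $\alpha_i\ge0$, the conditions confine each $\alpha_i$ to a nonempty closed interval. They can be met with total mass one exactly when the lower ends sum to at most $1$ and the upper ends sum to at least $1$.

The lower ends sum to $W(u)$, so the first requirement says $u\ge\underline u$. The upper ends sum to $+\infty$ if $u=r_n-c_d$, and otherwise to $\sum_{r_i\ge u}w_i$, the left limit of $W$ at $u$. So the second requirement holds at $\underline u$, by minimality. For $u>\underline u$ we have

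$$\sum_{r_i\ge u}w_i\le W(\underline u)\le1,$$

and the second requirement says that both inequalities are equalities. This means that $W(\underline u)=1$ and no reward lies in $(\underline u,u)$, that is, $u\le\overline u$. ∎

### B. The Four Forms and the Algorithm

Lemmas 2 and 3 solve the game. The next lemma links this solution to the score used by Algorithm 1.

**Lemma 4.** *Let $(\alpha^*,\beta^*)$ be any NE. Then $\beta$ maximizes $\theta$ if and only if $(\alpha^*,\beta)$ is a NE.*

*Proof.* By (2), the attacker's best responses are the minimizers of $U^D$. Hence

$$\theta(\beta)\le U^D(\alpha^*,\beta)\le U^D(\alpha^*,\beta^*)=\theta(\beta^*).$$

Both inequalities are equalities exactly when $\alpha^*$ and $\beta$ are best responses to each other. ∎

*Proof of Theorem 2.* With $k=k(u)$, conditions (a)–(c) give $\alpha_i=0$ for $i<k$ and $\alpha_i=w_i$ for $k<i<n$. If $k<n$, then by (5) their only other content is

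$$\alpha_k\le w_k,\text{ with equality if }\beta^u_k>0;\qquad \alpha_n\ge w_n,\text{ with equality if }\beta^u_{n+1}>0.\tag{6}$$

Since $\alpha$ sums to one, the inequality $\alpha_n\ge w_n$ here is equivalent to $\alpha_k\le1-\sum_{i=k+1}^n w_i$.

*The four forms.* Let $(\alpha,\beta)$ be a NE, with $\beta=\beta^u$ and $k=k(u)$. The equalities displayed in the theorem hold by (5) and the preceding paragraph.

- Suppose $k<n$ and $\beta_{n+1}=0$. Then (6) gives (i) if $\beta_k>0$, and (iii) if $\beta_k=0$.
- Suppose $k<n$ and $\beta_{n+1}>0$, so that $\alpha_n=w_n$. If $\alpha_k=w_k$, we have (iv). Otherwise $\beta_k=0$. We then have (ii) if $\alpha_k>0$, and (iv) with $k+1$ in place of $k$ if $\alpha_k=0$.
- Suppose $k=n$, so that $\alpha_n=1$. If $w_n<1$, then (c) forces $\beta_{n+1}=0$, giving (i). If $w_n>1$, then (b) forces $\beta_n=0$, giving (ii). If $w_n=1$, we have (iv).

*The set $B$.* By Lemmas 2–4, the maximizers of $\theta$ are the defender's equilibrium strategies, namely $\beta^u$ for $u\in[\underline u,\overline u]$. No reward lies strictly inside this interval, so by (3) these strategies form the segment from $\beta^{\underline u}$ to $\beta^{\overline u}$.

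By (5), the type II candidates are the $\beta^{r_s}$ with $r_s\in I$, and the one window strategy of type I is $\beta^{r_n-c_d}$. Each of these candidates $\beta^u$ has index $k(u)$. Step 2 therefore keeps exactly $\beta^{\underline u}$ and $\beta^{\overline u}$. Thus $B$ is the segment above, and $k=k(\overline u)$.

*The set $A$.* Let $u$ be the midpoint of $[\underline u,\overline u]$, so that $k(u)=k$. Let $A'$ be the set of probability vectors satisfying (a)–(c) at $u$. It is nonempty by Lemma 3, and the set of NE is $A'\times B$ by Lemmas 2 and 4.

If $k=n$, both $A$ and $A'$ consist of the point mass on $r_n$. Let $k<n$. Either $B=\{\beta^u\}$ or $\beta^u_k>0$, so Step 3 selects the rule that it would select for $\beta^u$ alone. Under the first two rules, it imposes an equality from (6), which determines the only member of $A'$. Under the third, it imposes exactly the two inequalities in (6). Hence $A=A'$. ∎

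*Remark.* In [1], Step 2 is written as a tree of cases. Its branches are the possibilities for $\beta^{\underline u}$ and $\beta^{\overline u}$. If $\underline u$ is not a reward, there is a type I candidate, alone or tied with the type II candidate of the same index. If $\underline u$ is a reward, there are one or two type II candidates, with consecutive indices, and the first is also of type I when $\underline u=r_n-c_d$. Every branch takes the convex hull and the largest index, as Step 2 does.

## V. Numerical Examples

Take rewards $(1,2,3)$ and a uniform $P_N$. All $w_i$ then share a value $w$, which can be set freely through $c_{fa}$. Lemmas 2 and 3 give the following complete lists of equilibria.

| $c_d$ | $w$ | $u$ | $\alpha$ | $\beta$ | Form |
|---|---|---|---|---|---|
| $3/2$ | $1/4$ | $3/2$ | $(0,\frac14,\frac34)$ | $(0,\frac13,\frac23,0)$ | (i) |
| $3/2$ | $3/4$ | $2$ | $(0,\frac14,\frac34)$ | $(0,0,\frac23,\frac13)$ | (ii) |
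| $3/2$ | $1/2$ | $[\frac32,2]$ | $(0,\frac12,\frac12)$ | any mixture of the two above | (iv) |
| $1$ | $3/4$ | $2$ | $(0,a,1-a)$, $0\le a\le\frac14$ | $(0,0,1,0)$ | (iii) |
| $1/2$ | $1/2$ | $5/2$ | $(0,0,1)$ | $(0,0,1,0)$ | (i), $k=n$ |
| $1/2$ | $2$ | $3$ | $(0,0,1)$ | $(0,0,0,1)$ | (ii), $k=n$ |

The fourth row shows why the sum in Step 3 must run to $n$. The bound printed in [1] admits $a=3/4$. Against that attack, $c_4$ earns the defender $1/2$ more than the prescribed $c_3$, so the pair is not a NE.

The last two rows show why the clause on $k=n$ is needed. There $\delta_3=2$ cannot be a probability, so $k=3$ is the only possible index. Without the clause, (i), (ii) and (iv) would each require $\alpha_3=w_3$, which is false, and (iii) would require $\beta=0$.

## VI. Concluding Remarks

In every equilibrium of the reduced game, the defender in effect draws her threshold uniformly from a window of length $c_d$. This explains why the weight of a threshold is proportional to the gap between consecutive rewards. The attacker imitates normal traffic strictly inside the window, and the four forms of [1] record what happens at the two ends.

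The window starts at the attacker's payoff. By Lemma 3, this is a quantile of the normal user's reward, raised to $r_n-c_d$ if necessary. Once the rewards are sorted, one pass through the weights from the top finds $\underline u$ and $\overline u$. All equilibria can therefore be described in $O(n)$ arithmetic operations, without scoring any candidate.
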